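# Rounds versus Clients in Private Personalized Estimation: Exact Exponents for Clustered Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated estimation, clients collaborate to learn the population that generated their parameters, and each client then uses that population as a prior. We determine how many clients this takes, up to logarithmic factors, when the population has $k\ge2$ clusters in $\mathbb R^d$ and the protocol has $r$ rounds of $\varepsilon$-locally private communication. The answer is $d^{a(k,r)}/\varepsilon^2$, where

$$a(k,1)=\max\{k,3\},\qquad a(k,r)=2+\max\Big\{\frac1r,\ \frac{2k-3}{(2k-1)(r-1)+1}\Big\}\quad(r\ge2).$$

For one-round schemes the exponent is unbounded in $k$. A second round brings it below $3$ for every $k$, and each further round lowers it strictly. Reaching $d^2\,\mathrm{polylog}(d)/\varepsilon^2$ clients takes $\Theta(\log d/\log\log d)$ rounds. The same exponents hold without privacy when each client sends a constant number of bits. The lower bounds cover arbitrary mechanisms. Their main step shows that one round with $m$ clients multiplies the information about a hidden direction by at most $O(1+m\varepsilon^2/d^2)$.

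## 1 Introduction

How many clients must collaborate before each can estimate its own parameter as well as if it knew the population? When messages have to be private or short, does the answer depend on how many times the server may reply?

These questions arise from the empirical Bayes framework of Ozkara, Girgis, Data and Diggavi [1], in which local parameters are drawn from an unknown population. For Gaussian and Beta populations, they give private schemes that use one round. For a clustered population, they derive the oracle rule, propose an iterative algorithm, and outline how it could be made private. They give no accuracy guarantee for that algorithm, and leave open whether iteration is needed.

We show that it is needed, and we find the value of each round. We work in the regime where clusters are separated on the scale of a client's noise in one coordinate. In this regime, a client who knows the centers can tell a good deal about its own cluster, but a client working alone cannot.

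**Contributions.**

- For all fixed $k\ge2$ and $r\ge1$, we determine the client complexity of personalization up to logarithmic factors, under user-level local differential privacy (LDP) and under constant-length messages (Theorem 1).
- We show that $\Theta(\log d/\log\log d)$ rounds are necessary and sufficient to personalize with $d^2\,\mathrm{polylog}(d)/\varepsilon^2$ clients (Theorem 2).
- We bound the growth of information from one round to the next (Proposition 1). Under LDP, the bound allows every client to speak in every round.
- We give a matching algorithm in which each client sends one private bit.

**Related Work.** The problem draws on clustered learning, interactive privacy, and query complexity.

**Clustered populations:** Iterative clustering is a common approach to personalization [1, 2]. Without information constraints, order $d$ samples suffice to learn a bounded $k$-component Gaussian mixture to fixed accuracy [3]. Locally private $k$-means can be approximated in one round [4]. That guarantee does not imply personalization here, because all centers in the parameter ball have $k$-means cost $d+O(1)$ per client.

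**Privacy and interaction:** Estimating a single Gaussian mean to constant accuracy under LDP needs order $d^2/\varepsilon^2$ clients, even with interaction [5, 6]. Interaction is known to help for masked parities [7], pointer chasing [8], large-margin classification [9], and sparse mean estimation [10]. To our knowledge, no tradeoff between rounds and clients was known for Gaussian mixtures.

**Techniques:** Hiding a moment-matched distribution along a random direction comes from statistical query lower bounds [11]. Geometric growth of information appears in lower bounds for PCA with matrix-vector queries [12]. In our setting, a round consists of many arbitrary nonlinear queries. We control it with a transport argument and a covering bound in the style of [13]. Our algorithm combines the noisy power method [14] with moment matching [3].

**Paper Organization.** Section 2 gives the model and the results, and Section 3 gives the algorithm. Sections 4 and 5 prove the lower and upper bounds. Appendix A states the standard facts (F1)–(F4) that we use.

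## 2 Personalized Estimation

### 2.1 Mixture Model

There are $m$ clients. Client $i$ has a parameter $\theta_i\sim P$ and $n$ samples from $\mathcal N(\theta_i,\sigma_x^2I_d)$, independently across clients. The sample mean is sufficient. Measuring lengths in units of $\sigma_x/\sqrt n$, we may therefore assume that client $i$ holds

$$X_i=\theta_i+Z_i,\qquad Z_i\sim\mathcal N(0,I_d).$$

The population $P=\sum_{l=1}^kp_l\delta_{\mu_l}$ belongs to the class $\mathcal P_k$ of distributions with at most $k$ atoms, all of norm at most $B$. We assume no separation between atoms and no lower bound on the weights.

**When the population is known.** Let $f_P$ be the density of $X_i$. The optimal rule is the posterior mean [1, Theorem 5]:

$$M_P(x)=\frac{\sum_lp_l\,\mu_l\,e^{-\|x-\mu_l\|^2/2}}{\sum_lp_l\,e^{-\|x-\mu_l\|^2/2}}.$$

**When the population is unknown.** The server runs a protocol and broadcasts a rule $\widehat M$. Its *regret* is the excess mean squared error over $M_P$ for a new client:

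$$\mathrm{Reg}(P)=\mathbb E\,\ell_P(\widehat M),\qquad \ell_P(M)=\int\|M-M_P\|^2f_P.$$

### 2.2 Privacy/Communication Constraints

In each of $r$ rounds, clients send messages simultaneously. A message may depend on the sender's data, on private and public coins, and on all messages from earlier rounds. Let $\Pi_t$ be the transcript after round $t$, including the public coins. For notational convenience, message alphabets are countable.

Given the data and the public coins, a transcript $\pi_t$ has probability $\prod_iw_i(\pi_t|x_i)$. Here $w_i(\pi_t|x)$ is the probability that client $i$, holding $x$ and shown the histories in $\pi_t$, sends its messages in $\pi_t$.

- The protocol is **user-level $\varepsilon$-LDP** if $w_i(\pi_t|x)\le e^\varepsilon w_i(\pi_t|x')$ for all $i,t,x,x'$ and all attainable $\pi_t$. Messages may be arbitrarily long, and clients may speak repeatedly.
- It is a **$b$-bit protocol** if each client speaks at most once, when called on by the server, and sends at most $b$ bits. Privacy is not required.

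Under $\varepsilon$-LDP, the conditional density of $X_i$ given the transcript is within a factor $e^{\pm\varepsilon}$ of $f_P$. The regret of a participating client is therefore within the same factor of $\mathrm{Reg}(P)$.

### 2.3 Client Complexity

Let $a(k,r)$ be as in the abstract, and write $L=\log d$.

**Theorem 1.** *Fix $k\ge2$, $r\ge1$ and $B>0$, and let $a=a(k,r)$. There are $c_0=c_0(k,B)>0$, constants $c,C,d_0>0$ depending on $(k,r,B)$, and a sequence $\eta_d\to0$, such that the following hold for all $d\ge d_0$ and $\varepsilon\in(0,1]$.*

1. *If $m\le c\,d^a/\varepsilon^2$, every $r$-round $\varepsilon$-LDP protocol has $\sup_{P\in\mathcal P_k}\mathrm{Reg}(P)\ge c_0$. The same holds for $r$-round $b$-bit protocols if $m\le c\,2^{-b}d^a$.*
2. *If $m\ge d^aL^C/\varepsilon^2$, there is an $r$-round, $1$-bit, $\varepsilon$-LDP protocol with $\sup_{P\in\mathcal P_k}\mathrm{Reg}(P)\le\eta_d$.*

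| $a(k,r)$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $k=2,3$ | $3$ | $5/2$ | $7/3$ | $9/4$ |
| $k=4$ | $4$ | $21/8$ | $7/3$ | $9/4$ |
| $k=5$ | $5$ | $27/10$ | $45/19$ | $9/4$ |
| $k=10$ | $10$ | $57/20$ | $95/39$ | $133/58$ |

No fixed number of rounds attains the exponent $2$ of a single Gaussian mean. The next theorem says how many rounds do.

**Theorem 2.** *Fix $k\ge2$ and $B>0$, and let $d\to\infty$ with $\varepsilon\in(0,1]$.*

1. *For every $A>0$ there is $c>0$ such that, for large $d$, every $\varepsilon$-LDP protocol with $m\le d^2L^A/\varepsilon^2$ and $r\le cL/\log L$ has worst-case regret at least $c_0$.*
2. *For some $C$, there is a $1$-bit $\varepsilon$-LDP protocol with at most $d^2L^C/\varepsilon^2$ clients and $\lceil L/\log L\rceil+1$ rounds whose worst-case regret tends to zero.*

**Remark 1 (The two obstacles).** Suppose $m\varepsilon^2=d^a$. A random unit vector has squared overlap about $1/d$ with the span of the centers, and each round multiplies this overlap by $d^{a-2}$. Before the last round it is $\rho^2=d^{(a-2)(r-1)-1}$. The last round must then do two things.

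- It must locate the span, which requires $d^a\ge d^2/\rho^2$.
- It must resolve moments of order $2k-1$ inside the span, which requires $d^a\ge\rho^{-2(2k-1)}$.

These conditions give the two terms in $a(k,r)$. For $r=1$, statistics involving $\|X_i\|^2$ lower the second cost from $d^{2k-1}$ to $d^k$.

**Remark 2 (Learning the mixture).** Our protocols estimate $P$ consistently in Wasserstein distance. Conversely, such an estimate gives small regret by Lemma 6. Both theorems therefore also describe the cost of learning the mixing distribution of a Gaussian mixture.

**Remark 3 (Scope).** We keep $k$ and $B$ fixed and treat pure LDP. We do not optimize the logarithmic factors, the rate of $\eta_d$, the dependence on $b$, or the server's running time.

## 3 Personalized Estimation with One Private Bit

For a polynomial $q(\theta)=\sum_\alpha q_\alpha\theta^\alpha$, define $\|q\|^2=\sum_\alpha\alpha!\,q_\alpha^2$. The algorithm accesses clients only through the following primitive, which we call a *query to $q$ at level $\tau$*.

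**Lemma 1.** *Let $\deg q\le2k$ and $\|q\|\le s$. From $\lceil9s^2L^{4k}/(\varepsilon\tau)^2\rceil$ fresh clients, each sending one $\varepsilon$-LDP bit, the server can estimate $\mathbb E_Pq(\theta)$ with variance at most $\tau^2$ and bias at most $Cse^{-cL^2}$. The constants depend only on $k$ and $B$.*

Let $S=\mathbb E_P\theta\theta^\top$, $g=d^{(a-2)/2}$ and $\rho=g^{r-1}/\sqrt d$. For a linear map $y:\mathbb R^d\to\mathbb R^k$, let $\mathbf s_y(P)$ be the vector that lists the expectations under $P$ of:

- the entries of $\theta\,y(\theta)^\top$;
- the squared norm $\|\theta\|^2$;
- if $r\ge2$, all monomials of degree at most $2k-1$ in $y(\theta)$;
- if $r=1$, all monomials of degree at most $k$ in the $k+1$ variables $(y(\theta),\|\theta\|^2)$.

> **Algorithm 1: Personalized Estimation in $r$ Rounds**
>
> 1. **Initialize** $U_0\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,1/d)$ entries.
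> 2. **For** $t=1,\dots,r-1$: query each entry of $g\,\theta\theta^\top U_{t-1}$ at level $d^{-1/2}$. Let $U_t$ be the matrix of answers.
> 3. **In round $r$:** set $y(\theta)=U_{r-1}^\top\theta/\rho$. Query the entries of $\theta y^\top$ at level $1/(L\sqrt d)$, and the other polynomials in $\mathbf s_y$ at level $1/L$. Let $\widehat{\mathbf s}$ be the vector of answers.
> 4. **At the server:** among all $P'\in\mathcal P_k$ with $\|\mathbf s_y(P')-\widehat{\mathbf s}\|\le L^{-1/2}$, choose $\widehat P$ to minimize the largest value of $\|y\|$ on its atoms. Broadcast $\widehat P$.
> 5. **On clients:** output $M_{\widehat P}(X_i)$.
>
> If some $\|U_t\|_F>2L$, or if step 4 is infeasible, stop and use $\widehat P=\delta_0$.

**Description of Algorithm 1.** Step 2 is a noisy power iteration. Its iterates consist mostly of noise, but their components in the span of the centers grow by a factor of order $g$ in each round. The map $y$ then serves as a coordinate system for the centers. The moments determine the law of these coordinates, and $\mathbb E\,\theta y^\top$ carries that law back to $\mathbb R^d$. The algorithm in [1] updates estimated cluster memberships in every round. Here, memberships are estimated only after communication has ended.

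## 4 Proofs and Additional Details for the Lower Bounds

Norms of tensors are Hilbert–Schmidt norms, and $T[\cdot]$ denotes contraction. Let $\omega$ be the uniform law on $\mathbb S^{d-1}$, with $d\ge4$. Set $N=30m\varepsilon^2$ for LDP protocols, and $N=C_B2^bm$ for $b$-bit protocols, where $C_B$ is a sufficiently large constant.

### 4.1 A Round as a Smooth Map

Fix a history $h$, and let $Q_P$ be the conditional law of the next round's messages.

**Lemma 2.** *There are a Hilbert space $\mathcal H$ and symmetric $\mathcal H$-valued $j$-tensors $A_j$, depending on $h$, with $\|A_j\|^2\le N3^jj!$, such that $\Phi(\theta)=\sum_{j\ge0}A_j[\theta^{\otimes j}]/j!$ satisfies*

$$\mathrm{KL}(Q_P\|Q_{P'})\le\Big\|\int\Phi\,d(P-P')\Big\|^2\qquad\text{for all }P,P'\in\mathcal P_k.$$

*Proof.* The transcript probability factors over clients, so $Q_P$ is a product measure. We bound each client's divergence and add the results.

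*Privacy.* Fix a point $x_0$. For a possible message $z$ of client $i$, put

$$\pi_i(z)=\frac{w_i(h,z|x_0)}{w_i(h|x_0)},\qquad\varphi_{iz}(x)=\frac{w_i(h,z|x)}{w_i(h,z|x_0)}-1.$$

Then $\pi_i$ is a probability vector, $|\varphi_{iz}|\le2\varepsilon$, and $1+\varphi_{iz}\ge1/e$. Under $P$, the client's message law is proportional to $u_z=\pi_i(z)(1+\mathbb E_P\varphi_{iz}(X))$. Define $u'_z$ in the same way for $P'$.

The divergence between the normalized vectors satisfies

$$\Big(\sum_zu_z\Big)\mathrm{KL}\le\sum_z\Big(u_z\log\frac{u_z}{u'_z}-u_z+u'_z\Big)\le\sum_z\frac{(u_z-u'_z)^2}{u'_z}.$$

Hence $\mathrm{KL}\le e^2\sum_z\pi_i(z)(\mathbb E_P\varphi_{iz}-\mathbb E_{P'}\varphi_{iz})^2$. Take

$$\Phi(\theta)=\big(e\sqrt{\pi_i(z)}\,\mathbb E\varphi_{iz}(\theta+Z)\big)_{i,z}.$$

By (F1), $\|A_j\|^2\le4e^2m\varepsilon^2j!$.

*Communication.* Let $q_{iz}(x)\in[0,1]$ be the probability that a speaking client sends $z$. Put $p_{iz}=\mathbb Eq_{iz}(Z)$, and discard messages with $p_{iz}=0$. Hölder's inequality, applied with the Gaussian likelihood ratio, gives $\mathbb Eq_{iz}(\theta+Z)\ge c_Bp_{iz}^{3/2}$ for $\|\theta\|\le B$. Bounding KL by $\chi^2$, we may take

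$$\Phi(\theta)=\big(c_B^{-1/2}p_{iz}^{-3/4}\,\mathbb Eq_{iz}(\theta+Z)\big)_{i,z}.$$

Since $\|q_{iz}\|_{4/3}^2\le p_{iz}^{3/2}$, fact (F1) shows that each pair $(i,z)$ contributes at most $3^jj!/c_B$ to $\|A_j\|^2$. ∎

Our hard populations lie on a line. Let $\beta=\min\{B,1\}$, and let $\zeta$ be a mean-zero variable taking at most $k$ values in $[-\beta,\beta]$. For $v\in\mathbb S^{d-1}$, let $P_v$ be the law of $\zeta v$. We abbreviate the subscript $P_v$ to $v$. Lemma 2 gives

$$\mathrm{KL}(Q_v\|Q_{v'})\le\|F(v)-F(v')\|^2,\qquad F(v)=\sum_{j\ge0}\frac{T_j[v^{\otimes j}]}{j!},\qquad T_j=\mathbb E[\zeta^j]A_j.\tag{1}$$

Note that $T_1=0$ and $\|T_j\|^2\le N3^jj!$.

### 4.2 Growth of Information

We first write a draw from the posterior as a uniform vector plus a short displacement. We then show that $F$ barely depends on the uniform part, and that few values of the displacement can be told apart.

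**Lemma 3.** *Let $V\sim\nu\ll\omega$, $K\ge1$, $\delta\in(0,1)$ and $\gamma=\min\{2,\sqrt{8K/(\delta d)}\}$. On an extended probability space, there are a vector $V_0$ and an event $\mathcal E$ such that*

$$\Pr\Big(\frac{d\nu}{d\omega}(V)\le e^K,\ \mathcal E^c\Big)\le\delta,\qquad\|V-V_0\|\le\gamma\ \text{ on }\mathcal E,\qquad\Pr(\mathcal E,\ V_0\in\cdot)\le\omega.$$

*Proof.* Let $G=\{d\nu/d\omega\le e^K\}$ and $p=\nu(G)$. We may assume $p>0$. Then $\mathrm{KL}(\nu(\cdot|G)\|\omega)\le K+\log(1/p)$. Conditionally on $V\in G$, couple $V$ with $V_0\sim\omega$ using the transport inequality in (F2). This gives

$$\mathbb E\big[\|V-V_0\|^2;\,V\in G\big]\le\frac{2p(K+\log(1/p))}{d-2}\le\frac{8K}d.$$

Take $\mathcal E=\{V\in G,\ \|V-V_0\|\le\gamma\}$ and apply Markov's inequality. ∎

**Lemma 4.** *Let $F$ be as in (1), and let $d^{-1/2}\le\gamma\le2$. There are a set $\mathcal C\subset\mathcal H$ with $|\mathcal C|\le e^{d\gamma^2}$ and a function $\Delta$ with $\int\Delta^2d\omega\le CN/d$ such that*

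$$\operatorname{dist}\big(F(v_0+w),\mathcal C\big)\le\gamma\,\Delta(v_0)\qquad\text{for all }v_0\in\mathbb S^{d-1},\ \|w\|\le\gamma.$$

*The constant $C$ is absolute.*

*Proof.* We have $D^jF(v)=\sum_iT_{i+j}[v^{\otimes i}]/i!$. Since $(i+j)!\le2^{i+j}i!j!$, it follows that

$$\|D^jF(v)\|\le C\sqrt{N6^jj!}\qquad\text{on }\mathbb S^{d-1}.$$

Let $\bar T_j=\int D^jF\,d\omega$ and $E_j(v)=D^jF(v)-\bar T_j$. The Poincaré inequality gives

$$\|E_j\|_{L^2(\omega)}\le C\sqrt{N6^j(j+1)!/d}.\tag{2}$$

The condition $T_1=0$ improves the lowest-order terms. For $i\ge1$ and independent uniform $v,v'$, we have $\|\mathbb Ev^{\otimes i}\|^2=\mathbb E\langle v,v'\rangle^i\le1/d$. Therefore

$$\|\bar T_1\|\le\sum_{i\ge1}\frac{\|T_{i+1}\|}{i!\sqrt d}\le C\sqrt{N/d}.\tag{3}$$

By (2) and (3), $\int\|DF\|^2d\omega\le CN/d$. A second use of the Poincaré inequality gives $\|E_0\|_{L^2(\omega)}\le C\sqrt N/d$.

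Put $\bar F(w)=\sum_j\bar T_j[w^{\otimes j}]/j!$. Taylor expansion at $v_0$ shows that, for $\|w\|\le\gamma$,

$$\|F(v_0+w)-\bar F(w)\|\le\gamma\Delta_0(v_0),\qquad\Delta_0=\sqrt d\,\|E_0\|+\sum_{j\ge1}\frac{2^{j-1}\|E_j\|}{j!}.$$

The bounds above give $\int\Delta_0^2d\omega\le CN/d$.

It remains to cover the image of the $\gamma$-ball under $\bar F$. Contracting in one slot, define the seminorm

$$\|u\|_*=\sum_{j\ge2}\frac{2^{j-2}}{(j-1)!}\,\|\bar T_j[u]\|.$$

Telescoping $w^{\otimes j}-w'^{\otimes j}$ gives, for $\|w\|,\|w'\|\le\gamma$,

$$\|\bar F(w)-\bar F(w')\|\le2\gamma\|\bar T_1\|+\gamma\|w-w'\|_*.$$

For a standard Gaussian $Z$, we have $\mathbb E\|\bar T_j[Z]\|^2=\|\bar T_j\|^2$, so $\mathbb E\|Z\|_*\le C\sqrt N$. By (F3), the $\gamma$-ball splits into at most $e^{d\gamma^2}$ cells of $\|\cdot\|_*$-diameter at most $C\sqrt{N/d}$. Let $\mathcal C$ contain one value of $\bar F$ from each cell, and take $\Delta=\Delta_0+C\sqrt{N/d}$. ∎

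Now draw $V\sim\omega$ and run the protocol on $P_V$. Let $\nu_t$ be the posterior law of $V$ given $\Pi_t$, and define the information density $\iota_t=\log\frac{d\nu_t}{d\omega}(V)$.

**Proposition 1.** *There is an absolute constant $C$ such that, for every $\delta\in(0,1)$, with probability at least $1-4r\delta$,*

$$\iota_t\le K_t:=\big(C\delta^{-3}(1+N/d^2)\big)^t\qquad\text{for all }0\le t\le r.$$

*Proof.* We have $\iota_0=0$. Condition on $\Pi_{t-1}=h$ and put $K=K_{t-1}$. It suffices to show that $\{\iota_{t-1}\le K,\ \iota_t>K_t\}$ has conditional probability at most $4\delta$.

Apply Lemma 3 to $\nu_{t-1}$, Lemma 4 to this round's map $F$, and Markov's inequality to $\Delta(V_0)^2$. Except with probability $2\delta$, the inequality $\iota_{t-1}\le K$ implies that $F(V)$ lies in one of at most $e^{8K/\delta}$ fixed balls of radius $C\gamma\sqrt{N/(\delta d)}$.

In each such ball that meets $F(\mathbb S^{d-1})$, choose a point $F(v_l)$. By (1), with the same exception, there is an index $l=l(V)$ such that

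$$\mathrm{KL}(Q_V\|Q_{v_l})\le D:=\frac{CKN}{\delta^2d^2}.$$

Let $Y$ denote the messages of round $t$. Let $Q=\int Q_v\,d\nu_{t-1}(v)$ be their law, and let $\bar Q$ be the uniform mixture of the $Q_{v_l}$. Bayes' rule gives

$$\iota_t-\iota_{t-1}=\log\frac{Q_V(Y)}{Q(Y)}\le\log\frac{Q_V(Y)}{Q_{v_l}(Y)}+\frac{8K}\delta+\log\frac{\bar Q(Y)}{Q(Y)}.$$

By (F4), the first term exceeds $(D+1)/\delta$ with probability at most $\delta$. Since $\mathbb E[\bar Q(Y)/Q(Y)]\le1$, the last term exceeds $\log(1/\delta)$ with probability at most $\delta$. Outside these events, $\iota_t\le C\delta^{-3}(1+N/d^2)K$. ∎

For the rest of this section, set $\delta=1/(16r)$.

### 4.3 The Cost of Finding the Line

**Proposition 2.** *If $d\ge40$ and $K_r\le d/16$, the worst-case regret over $\mathcal P_2$ is at least a constant $c(B)>0$.*

*Proof.* Let $\zeta=\pm\beta$ with equal probability. Then $M_v(x)=\beta v\tanh(\beta\langle v,x\rangle)$, and $f_v$ is at least $e^{-1/2}$ times the standard Gaussian density.

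If $|\langle v,v'\rangle|\le1/2$, then $M_v(x)$ is at distance at least $\frac{\sqrt3}2\|M_v(x)\|$ from the line $\mathbb Rv'$. Hence every rule $M$ satisfies

$$\ell_v(M)+\ell_{v'}(M)\ge\tfrac38e^{-1/2}\beta^2\,\mathbb E\tanh^2(\beta\xi)=:2c_1,\qquad\xi\sim\mathcal N(0,1).$$

The set $\Gamma=\{v:\ell_v(\widehat M)<c_1\}$ therefore lies in two opposite caps, of total measure at most $2e^{-d/8}$. It is determined by $\Pi_r$, so Proposition 1 gives

$$\Pr(V\in\Gamma)\le\Pr(\iota_r>K_r)+2e^{K_r-d/8}\le\tfrac14+2e^{-d/16}\le\tfrac12.$$

Thus $\mathbb E\,\mathrm{Reg}(P_V)\ge c_1/2$. ∎

### 4.4 The Cost of Orienting the Line

Define $\kappa=d^{-k}$ if $r=1$, and $\kappa=(d^{-1/2}+K_{r-1}/d)^{2k-1}$ if $r\ge2$.

**Proposition 3.** *There is $c(k,r)>0$ such that, if $N\kappa\le c(k,r)$, the worst-case regret over $\mathcal P_k$ is at least a constant $c(k,B)>0$.*

*Proof.* For even $i\in\{0,\dots,2k-1\}$, let

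$$\Pr\Big(\zeta=\beta\,\frac{2i-(2k-1)}{2k-1}\Big)=2^{-(2k-2)}\binom{2k-1}i.$$

The law of $-\zeta$ is given by the same formula with odd $i$. A finite difference of order $2k-1$ annihilates polynomials of lower degree. So $\zeta$ and $-\zeta$ have different laws but the same first $2k-2$ moments. In particular, $\mathbb E\zeta=0$, and Proposition 1 applies. We show that the protocol cannot reliably distinguish $P_V$ from $P_{-V}$.

**Divergence in one round.** Fix the history before round $t$. Only odd degrees $j\ge2k-1$ occur in $F(v)-F(-v)$. Hence

$$F(v)-F(-v)=\mathcal A\psi(v),\qquad\psi(v)=\bigoplus_{j\ge2k-1,\ j\text{ odd}}2^{-j/2}v^{\otimes j},$$

for an operator with $\|\mathcal A\|_{\rm HS}^2\le4N\sum_j6^j/j!\le CN$. Also,

$$|\langle\psi(v),\psi(v')\rangle|\le|\langle v,v'\rangle|^{2k-1}.$$

For an event $\mathcal E$, put $\Sigma=\mathbb E[\mathbf 1_{\mathcal E}\,\psi(V)\psi(V)^\top]$. Using primes for an independent copy, we have

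$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{KL}(Q_V\|Q_{-V})\big]\le CN\|\Sigma\|_{\rm op},\qquad\|\Sigma\|_{\rm HS}^2\le\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\langle V,V'\rangle^{4k-2}\big].\tag{4}$$

If $r\ge2$, take $\mathcal E$ from Lemma 3 with $K=K_{t-1}$, and write $V=V_0+W$. Then

$$\langle V,V'\rangle=\langle V_0,V'\rangle+\langle W,V_0'\rangle+\langle W,W'\rangle.$$

On $\mathcal E\cap\mathcal E'$, each of the first two terms pairs a bounded vector with an independent vector whose law is dominated by $\omega$. Their $L^{4k-2}$ norms are therefore at most $C_k/\sqrt d$. The third term is at most $8K_{t-1}/(\delta d)$ in absolute value. So $\|\Sigma\|_{\rm op}\le C_{k,r}\kappa$.

If $r=1$, then $V$ is uniform, and we take $\mathcal E$ to be the whole space. The nonzero eigenvalues of $\Sigma$ are those of the kernel $\langle\psi(v),\psi(v')\rangle$ on $L^2(\omega)$. This kernel is rotation invariant, and it annihilates constants because it is odd. By (F2), every nonzero eigenvalue has multiplicity at least $d$. Therefore

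$$d\,\|\Sigma\|_{\rm op}^2\le\|\Sigma\|_{\rm HS}^2\le C_kd^{-(2k-1)},$$

and again $\|\Sigma\|_{\rm op}\le C_k\kappa$.

**Overlap of the transcripts.** Choose $c(k,r)$ small enough. By (4), Markov's inequality, Lemma 3 and Proposition 1, the conditional divergence is at most $\delta^4$ in every round, except with probability $6r\delta$. In a round where this bound holds, (F4) shows that the log-likelihood ratio increases by more than $2\delta$ with conditional probability at most $\delta$.

Let $p_v$ be the law of $\Pi_r$ under $P_v$. We conclude that $\log\frac{dp_V}{dp_{-V}}(\Pi_r)\le1/8$ with probability at least $1-7r\delta>1/2$. Consequently,

$$\mathbb E_V\int\min(dp_V,dp_{-V})\ge\tfrac12e^{-1/8}>\tfrac25.$$

**Regret.** Every rule $M$ satisfies

$$\ell_v(M)+\ell_{-v}(M)\ge\tfrac12\int\|M_v-M_{-v}\|^2\min(f_v,f_{-v})=:c_2.$$

This integral reduces to one dimension, so $c_2$ depends only on $k$ and $B$. It is positive, because $M_P(x)=x+\nabla\log f_P(x)$ determines $P$, and $P_v\ne P_{-v}$. Since $V$ and $-V$ have the same law, $\mathbb E\,\mathrm{Reg}(P_V)\ge c_2/5$. ∎

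### 4.5 Proofs of Theorem 1, Part 1, and Theorem 2, Part 1

For Theorem 1, we may assume that $N\le cd^a$ with $c$ small and $d$ large. There are three cases.

- If $a=2+1/r$, then $K_r\le d/16$, and Proposition 2 applies. This includes $r=1$ with $k\le3$.
- If $r=1$ and $a=k$, then $N\kappa\le c$, and Proposition 3 applies.
- Otherwise $r\ge2$ and $(a-2)(r-1)-1=-a/(2k-1)$. Since $a\ge2+1/r$, this number is at least $-1/r\ge-1/2$. Hence $\kappa\le Cd^{-a}$, and Proposition 3 applies.

For Theorem 2, we have $K_r\le(Cr^3L^A)^r$. This is at most $d/16$ when $r\le cL/\log L$ and $c=c(A)$ is small. Proposition 2 applies. ∎

## 5 Proofs and Additional Details for the Upper Bounds

### 5.1 Proof of Lemma 1

Let $H=\sum_\alpha q_\alpha\mathrm{He}_\alpha$, where $\mathrm{He}_\alpha$ are the monic Hermite polynomials. Then $\mathbb EH(\theta+Z)=q(\theta)$ and $\mathbb EH(Z)^2=\|q\|^2$.

Clip $H$ to $[-R,R]$ with $R=sL^{2k}$, and call the result $\bar H$. The likelihood ratio of $f_P$ to the standard Gaussian has second moment at most $e^{B^2}$. By Cauchy–Schwarz and the tail bound in (F1), clipping changes the expectation by at most $Cse^{-cL^2}$.

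Each client sends a random sign with mean $\tanh(\varepsilon/2)\bar H(X)/R$. This message is $\varepsilon$-LDP. The server averages the signs and multiplies by $R/\tanh(\varepsilon/2)\le3R/\varepsilon$, which gives the variance bound. ∎

We will use $\|\langle u,\theta\rangle\|=\|u\|$, and that the polynomial $\sum_i\theta_i^2$ has norm $\sqrt{2d}$. For bounded degrees, we also have $\|qq'\|\le C\|q\|\|q'\|$. Indeed, $\|T[\theta^{\otimes j}]\|^2=j!\|T\|^2$ for symmetric $T$, and symmetrization does not increase tensor norms.

### 5.2 From Moments to Regret

Write $\mathsf W_p$ for the Wasserstein distance of order $p$.

**Lemma 5.** *Consider a sequence of triples $(P,P',y)$ in arbitrary dimensions, with $P,P'\in\mathcal P_k$. Suppose that $y$ is uniformly bounded on the atoms of $P$ and $P'$, and that $\|\mathbf s_y(P)-\mathbf s_y(P')\|\to0$. Assume the appropriate condition below.*

- *For the $r\ge2$ version of $\mathbf s_y$: for every $\lambda>0$, there is a bounded sequence of matrices $\Lambda$ with $\limsup\mathbb E_P\|\theta-\Lambda y\|^2\le\lambda$.*
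- *For the $r=1$ version: there is a bounded sequence of matrices $\Lambda$ with $\theta=\Lambda y$ almost surely under $P$.*

*Then $\mathsf W_2(P,P')\to0$.*

*Proof.* The identity

$$\mathbb E\|\theta-\Lambda y\|^2=\mathbb E\|\theta\|^2-2\langle\Lambda,\mathbb E\,\theta y^\top\rangle+\langle\Lambda^\top\Lambda,\mathbb E\,yy^\top\rangle$$

expresses the residual as a bounded linear functional of $\mathbf s_y$, since $\Lambda$ has only $k$ columns. So the residuals under $P$ and $P'$ differ by $o(1)$.

*Case $r\ge2$.* Two $k$-atomic laws on $\mathbb R^k$ with equal moments up to degree $2k-1$ coincide. To see this, note that any one of their at most $2k$ atoms can be isolated by a product of affine functions vanishing at the others.

By compactness, the $\mathsf W_2$ distance between the laws of $y$ under $P$ and $P'$ tends to zero. Comparing each population with its law of $\Lambda y$ gives $\limsup\mathsf W_2(P,P')\le2\sqrt\lambda$. Now let $\lambda\to0$.

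*Case $r=1$.* Let $\mu_1,\dots,\mu_k$ be the atoms of $P$. The function

$$\|\theta\|^2-2\langle\mu_l,\Lambda y\rangle+\|\mu_l\|^2$$

is affine in $(y,\|\theta\|^2)$ with bounded coefficients. It is bounded on all atoms, and under both laws it differs from $\|\theta-\mu_l\|^2$ by $o(1)$ in $L^2$. Therefore

$$\int\prod_{l\in T}\|\theta-\mu_l\|^2\,d(P'-P)\to0\qquad\text{for every }T\subseteq[k].$$

Embed the span of all atoms isometrically in $\mathbb R^{2k}$, and consider any subsequence along which the atoms and weights converge. Taking $T=[k]$ shows that the limit of $P'$ is supported on the limiting points $\mu_l$. For each such point $\mu$, taking $T=\{l:\mu_l\ne\mu\}$ shows that the two limits give it equal mass. So the limits coincide. ∎

**Lemma 6.** *For any $P,P'$ supported in the ball of radius $B$, we have $\ell_P(M_{P'})\le2B(1+2B)\,\mathsf W_1(P,P')$.*

*Proof.* Let $g_P=f_PM_P$. Then

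$$f_P\|M_P-M_{P'}\|\le\|g_P-g_{P'}\|+B|f_P-f_{P'}|.$$

Unit-variance Gaussian densities centered at $\theta$ and $\theta'$ have $L^1$ distance at most $\|\theta-\theta'\|$. Coupling $P$ and $P'$ thus gives $\int|f_P-f_{P'}|\le\mathsf W_1$ and $\int\|g_P-g_{P'}\|\le(1+B)\mathsf W_1$. Finally, $\|M_P-M_{P'}\|\le2B$. ∎

### 5.3 Proof of Theorem 1, Part 2

**Number of clients.** By Lemma 1, the costs in Algorithm 1 are as follows, up to a factor $L^C/\varepsilon^2$.

| Queries | Clients |
|---|---|
| Step 2 | $d^2g^2=d^a$ |
| Entries of $\theta y^\top$ | $d^2/\rho^2$ |
| Squared norm | $d$ |
| Monomials, $r\ge2$ | $\rho^{-2(2k-1)}$ |
| Monomials, $r=1$ | $d^k$ |

Here $\rho^2=d^{(a-2)(r-1)-1}$, which is a negative power of $d$. By the definition of $a$, each applicable entry is at most $d^a$. Each client answers at most one query, so the protocol is $1$-bit and $\varepsilon$-LDP.

**The iterates.** Let $J$ be the orthogonal projection onto the span $\mathcal V$ of the atoms. Then $\operatorname{rank}J\le k$ and $S=JS=SJ$. Write $U_t=gSU_{t-1}+\Xi_t$.

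Given the past, the entries of $\Xi_t$ are independent, with variance at most $1/d$ and superpolynomially small bias. By Markov's inequality, with probability $1-o(1)$, for all $t\le r-1$,

$$\|U_0\|_F,\ \|\Xi_t\|_F\le L,\qquad\|JU_0\|_F,\ \|J\Xi_t\|_F\le L/\sqrt d.$$

Iterating $JU_t=gSJU_{t-1}+J\Xi_t$ gives

$$JU_t=g^t\Big(S^tJU_0+O\big(L/(g\sqrt d)\big)\Big).$$

In particular, $\|JU_t\|_F\le C\rho L=o(1)$. Hence $\|U_t\|_F\le2L$, and the algorithm does not stop early.

Put $G=\sqrt d\,U_0^\top J$. For $\theta\in\mathcal V$,

$$y(\theta)=GS^{r-1}\theta+O(L/g)\,\|\theta\|,\tag{5}$$

with no error term when $r=1$. The restriction of $G$ to $\mathcal V$ is a standard Gaussian matrix of size $k\times\dim\mathcal V$. Its singular values therefore lie in $[1/H,H]$ with probability tending to one as $H\to\infty$, uniformly in $d$ and $P$.

**The fitted population.** The last round gives $\mathbb E\|\widehat{\mathbf s}-\mathbf s_y(P)\|^2=O(L^{-2})$. So $P$ is feasible in step 4 with probability $1-o(1)$.

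Fix $H$, and take any sequence of populations and outcomes, with $d\to\infty$, on which all these events hold. By (5), $y$ is bounded on the atoms of $P$. By the choice in step 4, it is also bounded on those of $\widehat P$. Moreover, $\|\mathbf s_y(P)-\mathbf s_y(\widehat P)\|\le2L^{-1/2}$.

If $r=1$, take $\Lambda=G^+$, the pseudoinverse of $G$. If $r\ge2$, let $J_\lambda$ project onto the eigenvectors of $S$ with eigenvalue at least $\lambda/k$, and take

$$\Lambda=(S^+)^{r-1}J_\lambda G^+.$$

This matrix is bounded for fixed $\lambda$ and $H$. By (5), $\Lambda y=J_\lambda\theta+o(1)$ on the atoms, so $\mathbb E_P\|\theta-\Lambda y\|^2\le\lambda+o(1)$.

Lemma 5 now gives $\mathsf W_2(P,\widehat P)\to0$ along the sequence. Since the sequence and $H$ were arbitrary, $\mathsf W_2(P,\widehat P)\to0$ in probability, uniformly in $P$ and $\varepsilon$. This distance is at most $2B$, so Lemma 6 completes the proof. ∎

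### 5.4 Proof of Theorem 2, Part 2

We orthonormalize the iterates, as in [14]. Start with an orthonormal basis $U_0$ of the span of $k$ Gaussian vectors. In each of $\lceil L/\log L\rceil$ rounds, query the entries of $\theta\theta^\top U_{t-1}$ at level $L^{-k-5}/\sqrt d$. The answers form a matrix $Y_t=SU_{t-1}+\Xi_t$. Let $U_t$ have $k$ orthonormal columns whose span contains the columns of $Y_t$.

Finish with steps 3–5 of Algorithm 1, using $\rho=1$ and the $r\ge2$ statistics. The total cost is at most $d^2L^C/\varepsilon^2$ clients.

Since $S$ has rank at most $k$, there is $\lambda\in\{L^{-1},\dots,L^{-k-1}\}$ such that no eigenvalue lies in $(\lambda/L,\lambda]$. Let the columns of $E$ be the orthonormal eigenvectors with eigenvalues above $\lambda$. If there are none, then $\mathbb E_P\|\theta\|^2\le k/L^2$, and (6) below is immediate.

Otherwise, Markov's inequality and a union bound show that, with probability $1-o(1)$, every round satisfies

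$$\|\Xi_t\|_F\le\lambda/L^3,\qquad\|E^\top\Xi_t\|_F\le\lambda/(L^3\sqrt d).$$

We track matrices $R_t$, with $E^\top R_t=0$, such that the columns of $E+R_t$ lie in the span of $U_t$. Write $x_t=\|R_t\|_{\rm op}$. If $G_0$ is the initial Gaussian matrix, taking $E+R_0=G_0(E^\top G_0)^+$ gives $x_0\le L\sqrt d$ with probability $1-o(1)$.

Suppose that $x_{t-1}\le L\sqrt d$, and write $E+R_{t-1}=U_{t-1}D$, so that $\|D\|_{\rm op}\le1+x_{t-1}$. The matrix

$$E^\top Y_tD=E^\top SE+E^\top\Xi_tD$$

has least singular value at least $\lambda/2$. The component of $Y_tD$ orthogonal to $E$ has norm at most $\lambda x_{t-1}/L+\lambda(1+x_{t-1})/L^3$. Taking $E+R_t=Y_tD(E^\top Y_tD)^{-1}$ therefore gives

$$x_t\le(4x_{t-1}+1)/L.$$

After $\lceil L/\log L\rceil$ rounds, $x_t\le3/L$. The final iterate $U$ then satisfies

$$\mathbb E_P\|\theta-UU^\top\theta\|^2=O(L^{-2}).\tag{6}$$

Also, $\|y\|\le B$ on the parameter ball. As in Section 5.3, Lemma 5 with $\Lambda=U$ and Lemma 6 complete the proof. ∎

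## A Preliminaries on Gaussian and Spherical Measures

**(F1) Hermite expansions and hypercontractivity [15].** Let $\varphi$ be square integrable under the standard Gaussian law, with degree-$j$ Hermite component $\varphi_j$. There are symmetric tensors $a_j$ such that

$$\mathbb E\varphi(\theta+Z)=\sum_j\frac{a_j[\theta^{\otimes j}]}{j!},\qquad\|a_j\|^2=j!\,\|\varphi_j\|_2^2.$$

Moreover, $\|\varphi_j\|_2^2\le\min\{\|\varphi\|_2^2,\ 3^j\|\varphi\|_{4/3}^2\}$. A polynomial $H$ of degree at most $D$ satisfies

$$\Pr\big(|H(Z)|>t\|H\|_2\big)\le C_De^{-c_Dt^{2/D}}.$$

**(F2) The sphere [16, 17].** For $d\ge3$, the following hold.

- *Poincaré inequality:* $\operatorname{Var}_\omega F\le\frac1{d-1}\int\|DF\|^2d\omega$. Summing over coordinates extends this to Hilbert-valued $F$.
- *Transport inequality:* $\mathsf W_2^2(\nu,\omega)\le\frac2{d-2}\mathrm{KL}(\nu\|\omega)$.
- *Caps and moments:* for a unit vector $u$ and $t\ge0$, $\omega(\langle u,v\rangle\ge t)\le e^{-dt^2/2}$. Hence $\|\langle u,v\rangle\|_{L^p(\omega)}\le C_p/\sqrt d$.
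- *Harmonics:* a rotation-invariant integral operator acts as a scalar on each space of spherical harmonics. Each such space of positive degree has dimension at least $d$.

**(F3) Dual Sudakov inequality [18, Section 3.3].** For any seminorm $\|\cdot\|_*$, the Euclidean ball of radius $\gamma$ can be covered by at most $\exp\big(C\gamma^2(\mathbb E\|Z\|_*)^2/t^2\big)$ balls of $\|\cdot\|_*$-radius $t$. The constant $C$ is absolute.

**(F4) Log-likelihood ratios.** If $D=\mathrm{KL}(Q\|Q')$, then

$$\mathbb E_Q\Big(\log\frac{dQ}{dQ'}\Big)_+\le D+\min\{1,\sqrt D\}.$$

Indeed, $\log x\le x-1$ bounds the expected negative part by the total variation distance, and Pinsker's inequality bounds that distance.
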